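\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\sort}{sort}

\title{A Short Proof of the Regret Bound for Sequential Choice Bandits under Marketing Fatigue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that sends too many unwanted messages risks losing its users. In the sequential choice bandit of Cao and Sun, the platform decides which of $N$ messages to send and in what order, while learning how likely users are to accept each message and to abandon after a refusal. Their main theorem bounds the regret of an upper confidence bound algorithm by $O(N\sqrt{T\log T})$. We give a short, self-contained proof with explicit constants, in which no sequence is ever evaluated under the estimated probabilities. It rests on two observations. First, sorting by any vector of scores maximizes the expected score of the message at which the true user stops. Second, the refusals of a message supply all the information on abandonment that its own score requires. What remains is the counting argument for an ordinary multi-armed bandit.
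\end{abstract}

\section{Introduction}

Every promotional email or notification is a small gamble. It may lead to a sale, but it may also persuade its recipient to unsubscribe. \citet{cao2019} formalized this trade-off as the \emph{sequential choice bandit} (SC-Bandit) problem. A user reads messages one at a time until she accepts one, abandons the platform, or reaches the end of the list. Acceptance brings revenue, abandonment brings a penalty, and the probabilities of both must be learned. Their main result (Theorem~8 in the arXiv version) is that an upper confidence bound (UCB) algorithm has regret $O(N\sqrt{T\log T})$ with $N$ messages and $T$ users.

Two features make this result look harder than its counterpart for ordinary bandits. An error in the estimate for one message changes the estimated probability of reaching every later message. Also, the abandonment probability is shared by all messages, and it is sampled only when users refuse. We show that each difficulty can be removed in a few lines. The simplification has three parts:
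\begin{enumerate}
\item We keep the true user behavior fixed and vary only the scores by which messages are sorted. One pointwise comparison (Lemma~\ref{L.sort}) solves the offline problem and reduces the regret to the errors in individual scores. It needs no interchange argument and no induction over positions.
\item We obtain both the sign and the size of a score error from one identity for a single message, Equation~\eqref{E.identity}. No monotonicity or stability lemma for the payoff of a sequence is needed.
\item We bound the effect of the abandonment error on a message by the confidence radius of that same message, in Equation~\eqref{E.absorb}. The regret therefore has no separate abandonment term to analyze.
\end{enumerate}
The only external result we use is Hoeffding's inequality.

\section{Literature review}

\paragraph{Cascading and combinatorial bandits}
The SC-Bandit is related to the cascading bandit of \citet{kveton2015}. The proof outlined by \citet{cao2019} solves the offline problem by exchanging adjacent messages, and shows by backward induction that optimistic parameters raise the payoff of the optimal sequence. It then splits the payoff error into an abandonment term, treated by coupling, and a valuation term. \citet{wang2019} use monotonicity and Lipschitz lemmas to analyze Thompson sampling in the same model. Variants of the model are studied by \citet{cao2020}, \citet{wang2023} and \citet{caoOR}.

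The shortest existing route to such bounds that we know comes from the general theory of semi-bandits \citep{wang2017,liu2023,agarwal2024}. One verifies that the payoff is suitably monotone, proves a stability bound that weights each parameter error by its probability of being observed, and sums over observations. \citet{kaluguri2026} follow this route for a noisy cascade by unrolling a value recursion. \citet{zhuo2026} sharpen the stability step through a chain rule for the Hellinger distance, and obtain nearly optimal rates for a different algorithm. All these analyses compare a whole policy under two probability models, which is the comparison we avoid. We do keep their last step, which replaces observation probabilities by realized counts, along with the usual UCB concentration argument \citep{auer2002}.

\paragraph{Index policies}
The principle behind Lemma~\ref{L.sort} is classical. The lemma is a special case of the greedy theorem for polymatroids \citep{edmonds1970}, and its pointwise proof is in the spirit of \citet{weber1992} and \citet{kleinberg2016}. Ratio orderings for cascade models appear in \citet{kempe2008}. Greedy choice with optimistic weights has been analyzed for sleeping bandits \citep{kleinberg2010} and polymatroid semi-bandits \citep{kveton2014}. For Pandora's box, \citet{atsidakou2022} study the effect of inaccurate indices, and \citet{belloni2026} bound the regret of an optimistic index policy by the index errors of the opened boxes. The last result is the closest analogue of our Proposition~\ref{P.loss}.

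Our contribution is to bring this view to the algorithm of Cao and Sun. Their scores are ratios whose denominators can be arbitrarily small, and all of them depend on one shared estimate. Lemma~\ref{L.score} handles both points.

\section{Model}

We use the model of \citet{cao2019}. There are $N$ messages, and message $i$ earns a known revenue $r_i\geq0$ if it is accepted. Abandonment has a known cost $c\geq0$. Each user is offered a sequence $\bS$ of distinct messages, which may be empty. Users behave independently. We write $B=c+\max_i r_i$.

\paragraph{Sequential choice and abandonment}
A user who sees message $i$ accepts it and leaves with probability $u_i\in[0,1]$. After each refusal she abandons with probability $p=1-q\in[0,1]$, independently of the past, so her patience is geometric. Otherwise she moves to the next message, if there is one. Set
\[
a_i=p(1-u_i),\qquad d_i=u_i+a_i .
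\]
Given that she sees message $i$, she abandons there with probability $a_i$, and she \emph{stops} there (accepts or abandons) with probability $d_i$. The probability that she sees message $i$ is
\[
v_i(\bS)=\prod_{j\text{ before }i\text{ in }\bS}(1-d_j)\quad\text{if }i\in\bS,
\qquad v_i(\bS)=0\quad\text{if }i\notin\bS .
\]
Throughout the paper, $v_i$ and $d_i$ refer to the true parameters.

\paragraph{Payoff optimization problem}
The platform seeks a sequence $\bS^*$ that maximizes the expected payoff
\[
V(\bS)=\sum_{i=1}^N v_i(\bS)\,(r_iu_i-ca_i).
\]
Realized payoffs lie in $[-c,\max_i r_i]$, so $V(\bS^*)-V(\bS)\leq B$ for every $\bS$.

\section{Characterization of the optimal sequence}

Cao and Sun assign to message $i$ the score $\theta_i=(r_iu_i-ca_i)/d_i$, which is the expected payoff given that the user stops at $i$. We set $\theta_i=0$ if $d_i=0$. In all cases,
\begin{equation}\label{E.score}
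(u_i+a_i)\,\theta_i=r_iu_i-ca_i,\qquad -c\leq\theta_i\leq r_i .
\end{equation}
For $\bx\in\mathbb{R}^N$, let $\sort(\bx)$ list the messages with $x_i>0$ in decreasing order of $x_i$, with ties broken arbitrarily. Define
\[
F(\bS,\bx)=\sum_{i=1}^N v_i(\bS)\,d_i\,x_i,\qquad\text{so that}\qquad V(\bS)=F(\bS,\bth).
\]

\begin{lemma}[Sorting]\label{L.sort}
For every $\bx\in\mathbb{R}^N$, the sequence $\sort(\bx)$ maximizes $F(\cdot,\bx)$.
\end{lemma}

\begin{proof}
Form a random set $A$ by including each message $i$ independently with probability $d_i$. Then $v_i(\bS)d_i$ is the probability that $i$ is the first message of $\bS$ that lies in $A$. Hence $F(\bS,\bx)$ is the expected $\bx$-value of that first message, counted as $0$ if there is none. For every $A$, this value is at most $\max(\{0\}\cup\{x_i:i\in A\})$, with equality when $\bS=\sort(\bx)$.
\end{proof}

Taking $\bx=\bth$ shows that $\sort(\bth)$ is optimal, which is Theorem~1 of \citet{cao2019}. Other choices of $\bx$ tell us how much is lost by sorting with overestimated scores.

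\begin{proposition}\label{P.loss}
If $d_i(x_i-\theta_i)\geq0$ for all $i$ and $\bS=\sort(\bx)$, then
\[
V(\bS^*)-V(\bS)\leq\sum_{i=1}^N v_i(\bS)\,d_i\,(x_i-\theta_i).
\]
\end{proposition}

\begin{proof}
The hypothesis and Lemma~\ref{L.sort} give $F(\bS^*,\bth)\leq F(\bS^*,\bx)\leq F(\bS,\bx)$. Subtract $F(\bS,\bth)$.
\end{proof}

\section{Online learning}

We now suppose that $\mathbf{u}$ and $q$ are unknown. We recall the algorithm of \citet{cao2019} and then bound its regret.

\subsection{Algorithm}

After $t$ users, let $T_i(t)$ be the number who have seen message $i$, and let $\hat u_i(t)$ be the fraction of these who accepted it. Let $N_q(t)$ be the total number of refusals of all messages, and let $\hat q(t)$ be the fraction of these that did not lead to abandonment. The upper confidence bounds are
\begin{equation}\label{E.ucb}
u_{i,t}^{UCB}=\min\left\{1,\ \hat u_i(t)+\sqrt{\frac{2\log t}{T_i(t)}}\right\},\qquad
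q_t^{UCB}=\min\left\{1,\ \hat q(t)+\sqrt{\frac{2\log t}{N_q(t)}}\right\}.
\end{equation}
A bound whose count is zero keeps its initial value $1$. Let $\theta_{i,t}^{UCB}$ be the score of message $i$ computed from $(u_{i,t}^{UCB},q_t^{UCB})$ in place of $(u_i,q)$.

\begin{algorithm}[ht]
Set all counts to $0$ and all upper confidence bounds to $1$\;
\For{$t=1,\dots,T$}{
Offer $\bS^t=\sort(\bth_{t-1}^{UCB})$ to user $t$\;
Record her responses and recompute the bounds \eqref{E.ucb}\;
}
\caption{The UCB algorithm of Cao and Sun for the SC-Bandit}\label{A.ucb}
\end{algorithm}

We have made two conventions explicit. The bounds are capped at $1$, since they are used as probabilities, and every bound is evaluated at the current $t$. The original formulas omit the cap, and the original pseudocode lists updates only for the messages just seen. Neither convention weakens the theorem: Appendix~\ref{S.conventions} shows that the regret can be linear if either one is dropped.

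\subsection{Regret bound}

The regret is $Reg(T)=E\big[\sum_{t=1}^T (V(\bS^*)-V(\bS^t))\big]$. Let $D_t$ be the event that each of the inequalities
\[
|\hat u_i(t)-u_i|\leq\sqrt{2\log t/T_i(t)}\quad(1\leq i\leq N),\qquad
|\hat q(t)-q|\leq\sqrt{2\log t/N_q(t)}
\]
holds whenever its count is positive. In particular, $D_0$ always holds.

\begin{lemma}[Concentration]\label{L.conc}
For $t\geq1$, we have $P(D_t^c)\leq4N/t^3$.
\end{lemma}

\begin{proof}
Draw in advance a list of independent Bernoulli$(u_i)$ variables for each $i$, and a list of independent Bernoulli$(q)$ variables. Generate the responses by reading the next entry of list $i$ at each view of message $i$, and the next entry of the last list at each refusal. Then $\hat u_i(t)$ and $\hat q(t)$ are averages of initial segments, of lengths at most $t$ and $Nt$ respectively. There are $2Nt$ such segments in all. By \citet{hoeffding1963}, an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. This is $2t^{-4}$ for $\delta=\sqrt{2\log t/n}$, and a union bound finishes the proof.
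\end{proof}

The next lemma bounds the terms in Proposition~\ref{P.loss}. Although the score depends on $q$, the bound involves only the number of views of the message itself. Put
\[
w(0)=1,\qquad w(n)=4\sqrt{2\log T/n}\quad(n\geq1).
\]

\begin{lemma}[Score error]\label{L.score}
For $0\leq t<T$, on the event $D_t$, every message $i$ satisfies
\[
0\leq d_i\,(\theta_{i,t}^{UCB}-\theta_i)\leq B\,w(T_i(t)).
\]
\end{lemma}

\begin{proof}
Drop the subscripts, and mark with a prime the quantities computed from \eqref{E.ucb}. On $D_t$ we have $u\leq u'\leq1$ and $q\leq q'\leq1$, so $0\leq a'\leq a$. Equation~\eqref{E.score} gives $d(\theta'-\theta)=a(c+\theta')-u(r-\theta')$, and its primed version gives $0=a'(c+\theta')-u'(r-\theta')$. Subtracting,
\begin{equation}\label{E.identity}
d\,(\theta'-\theta)=(a-a')(c+\theta')+(u'-u)(r-\theta').
\end{equation}
The factors $c+\theta'$ and $r-\theta'$ are nonnegative and sum to at most $B$. Therefore
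\[
0\leq d\,(\theta'-\theta)\leq B\max\{a-a',\,u'-u\}.
\]
The maximum is at most $1$, which settles the case $T_i(t)=0$.

Now let $n=T_i(t)\geq1$ and $\varepsilon=\sqrt{2\log T/n}$, so that $u'-u\leq2\varepsilon$ on $D_t$. Suppose message $i$ was refused in $k$ of its $n$ views. Then $1-u'\leq1-\hat u=k/n$ and $N_q(t)\geq k$. If $k\geq1$, it follows that
\begin{equation}\label{E.absorb}
(1-u')(q'-q)\leq\frac{k}{n}\cdot2\sqrt{\frac{2\log T}{k}}=2\varepsilon\sqrt{\frac kn}\leq2\varepsilon .
\end{equation}
If $k=0$, the left side is zero. In both cases $a-a'=p(u'-u)+(1-u')(q'-q)\leq4\varepsilon=w(n)$.
\end{proof}

Equation~\eqref{E.absorb} explains why a shortage of data on abandonment is harmless. The estimate of $q$ affects the estimated score of a message only to the extent that the message has been refused, and each of those refusals produced a sample of $q$.

\begin{theorem}[Regret of Algorithm~\ref{A.ucb}]\label{T.regret}
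For all $\mathbf{u}\in[0,1]^N$, $q\in[0,1]$ and $T\geq2$,
\[
Reg(T)\leq8BN\sqrt{2T\log T}+6BN=O\big(N\sqrt{T\log T}\big).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{P.loss} and Lemma~\ref{L.score} on $D_{t-1}$, and the trivial bound $B$ on its complement:
\[
V(\bS^*)-V(\bS^t)\leq B\sum_{i=1}^N v_i(\bS^t)\,w(T_i(t-1))+B\,\mathbf{1}(D_{t-1}^c).
\]
Given $\bS^t$ and the history before user $t$, the count $T_i$ increases by one with probability $v_i(\bS^t)$ and is otherwise unchanged. Since $\sum_{n=1}^m n^{-1/2}\leq2\sqrt m$, we get
\[
E\left[\sum_{t=1}^T v_i(\bS^t)\,w(T_i(t-1))\right]
=E\left[\sum_{n=0}^{T_i(T)-1}w(n)\right]
\leq1+8\,E\sqrt{2T_i(T)\log T}.
\]
By Lemma~\ref{L.conc}, $\sum_{t\geq0}P(D_t^c)\leq4N\sum_{t\geq1}t^{-3}\leq5N$. Hence
\begin{equation}\label{E.final}
Reg(T)\leq8B\sum_{i=1}^N E\sqrt{2T_i(T)\log T}+6BN,
\end{equation}
and $T_i(T)\leq T$ gives the theorem.
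\end{proof}

The constants do not depend on $\mathbf{u}$ or $q$. When users are impatient, \eqref{E.final} says more. A user reaches position $l$ with probability at most $q^{l-1}$, so $\sum_iE[T_i(T)]\leq T/p$ for $p>0$. By the Cauchy--Schwarz inequality, the leading term is then also at most $8B\sqrt{2NT\log T/p}$. \citet{cao2020} obtain a refinement of this kind for their dependent click model.

\section{Conclusion}

We have proved the $O(N\sqrt{T\log T})$ regret bound of Cao and Sun by working with the scores of individual messages. A pointwise sorting argument accounts for all the interaction between positions, and the refusals of each message account for its dependence on the abandonment probability.

Two directions seem worth pursuing. Proposition~\ref{P.loss} and identity~\eqref{E.identity} concern one user at a time, so they also apply when the parameters depend on a context. A regret bound in that setting would need a counterpart of \eqref{E.absorb}. In addition, Lemma~\ref{L.sort} uses geometric patience and the absence of a limit on the length of the sequence. It would be interesting to find an equally short argument without these features of the model.

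\appendix
\section{The two conventions in the algorithm}\label{S.conventions}

This appendix is not used in the proof. Take $N=1$, $r_1=1$, $c=4$, $u_1=1/2$ and $q=9/10$. The optimal payoff is $3/10$ per user. With current bounds $u'$ and $q'$, the rule of Cao and Sun offers the message exactly when
\[
g=u'-4(1-q')(1-u')>0 .
\]

Suppose that $u'$ is refreshed only when the message is seen. With probability $1/2$ the first user refuses, and then $u'=0$ because $\log1=0$. From then on $g\leq0$, and the message is never offered again.

Suppose instead that the bounds are refreshed but not capped. With probability $9/40$, the first user accepts and the second refuses without abandoning. Until the message is offered again, $u'=1/2+s$ and $q'=1+\sqrt2\,s$, where $s=\sqrt{\log t}$ and $t\geq2$. Then $g=s+1/2-4\sqrt2\,s(s-1/2)$, which is negative at $s=\sqrt{\log2}$ and decreasing beyond it. So the message is never offered again.

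In both cases the expected regret is linear in $T$.

\end{document}
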